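\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[margin=0.94in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\m}{\mathbf}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\ave}{ave}

\title{\textbf{A Short Proof of Perfect Classification\\ with Data-Adaptive Energy Distance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ray Choudhury, Saha, Roy and Dutta proposed three robust classifiers for high-dimensional low sample size (HDLSS) data. Their main theorem states that the misclassification probabilities vanish as the dimension grows, without moment conditions. This article treats the three classifiers together, using one observation about a disc in the plane and one application of Markov's inequality. A correction is unavoidable. The original proof takes certain estimators to be unbiased when they are not, and we show that the theorem as printed is false for all training sample sizes. Once the denominators of those estimators are corrected, our argument proves the theorem, removes two of its hypotheses, and gives an explicit error bound. For the uncorrected classifiers, it proves perfect classification above a separation threshold of optimal order.
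\end{abstract}

\section{Introduction}
\label{sec:intro}

In the HDLSS asymptotic regime, the training sample has a fixed size while the number $d$ of features tends to infinity. A classifier achieves \emph{perfect classification} if its misclassification probability tends to zero in this regime. Euclidean distances concentrate as $d$ grows, so rules based on them see little beyond the first two moments of the classes \citep{hall2005}. \citet{chan2009} adjusted such rules for differences in scale, and \citet{roy2022a,roy2022b} used other dissimilarities to separate classes whose one-dimensional marginals differ.

\citet{kim2020} introduced an energy distance built from an angular distance that adapts to the two distributions being compared. \citet{source} averaged its univariate version over the coordinates, and derived three classifiers $\delta_1,\delta_2,\delta_3$ from the resulting quantity $\W$. Their main result (Theorem~3.3 of the arXiv version, called Theorem~5 in its supplement) asserts perfect classification for $\delta_1$ and $\delta_2$ if the coordinates are weakly dependent and $\liminf_d\W>0$. For $\delta_3$, it requires a second separation condition. The proof expands covariances (their Lemma~A.6), establishes the consistency of five statistics (Lemma~A.7), finds the limit of each discriminant (Theorems~3.1 and~3.2), and then bounds each error probability. We know of no other proof.

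The closest later work is that of \citet{xie2026} on change-point detection. They bound the variance of the sample version of $\W$, and show that its mean is $(1-1/N)\W$ for $N$ observations with continuous marginals (their Propositions~4.3 and~4.1). This bias preserves signs. The bias of the statistics that involve a test observation, which they do not study, turns out to be less benign.

\subsection{Our contributions}

We observe that all three classifiers are correct whenever a certain point of the plane lies in a certain disc, and we bound the probability that it falls outside. No limit of a discriminant is computed, and no covariance between different triples of observations is needed. In particular, the discontinuous classifier $\delta_3$ requires neither a separate probabilistic argument nor an extra assumption.

We also determine what can be proved. Lemma~A.7 of \citet{source} computes expectations as though the three arguments of the angular kernel were always distinct observations. For the printed estimator they are not, and all three classifiers can fail under the stated hypotheses. We therefore prove the theorem for the estimator to which that computation applies, and give both a positive result and counterexamples for the printed one.

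Several ingredients are borrowed. Second-moment concentration is standard in this area \citep{hall2005}. Representing an observation by its average distances from the classes appears in \citet{dutta2016}. Removing bias by using distinct indices goes back to \citet{hoeffding1948}, and \citet{kim2020} estimate their distance in this way.

Section~\ref{sec:method} defines the classifiers, and Section~\ref{sec:asym} states the results. Complete proofs are in Appendix~\ref{sec:proofs}. The proof of the main theorem is Section~\ref{sec:mainproof}, which uses nothing but the definitions.

\section{Methodology}
\label{sec:method}

Let $\m X_1,\dots,\m X_m\sim\F$ (class 1) and $\m Y_1,\dots,\m Y_n\sim\G$ (class 2) be independent random vectors in $\mathbb R^d$, with $m,n\ge2$. Write $N=m+n$ and $\alpha=m/N$. The test observation $\m Z$ is independent of the training sample. The letters $I,J,K$ range over $\{\F,\G\}$.

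\subsection{The measure of distance}

On the real line, the angular kernel $\rho_0(u,v;q)$ equals $1$ if the \emph{anchor} $q$ lies strictly between $u$ and $v$, and equals $0$ otherwise. For vectors, put
\[
h(\m u,\m v;\m q)=\frac1d\sum_{k=1}^d\rho_0(u_k,v_k;q_k).
\]
With $\m U\sim I$, $\m V\sim J$ and $\m Q\sim K$ independent, define
\[
a_{IJK}=\E\,h(\m U,\m V;\m Q),\qquad
\sigma^2=\max_{I,J,K}\operatorname{var}h(\m U,\m V;\m Q).
\]
The mean angular distances and the averaged energy distance are
\[
T_{IJ}=\alpha\,a_{IJ\F}+(1-\alpha)\,a_{IJ\G},\qquad
\W=2T_{\F\G}-T_{\F\F}-T_{\G\G}.
\]
All these quantities depend on $d$. Our $\W$ is the $\overline{\W}^{*}_{\F\G}$ of \citet{source}.

\subsection{Two versions of the estimator}

The angular distance between two observations is estimated by
\begin{equation}\label{eq:rho}
\hat\rho(\m u,\m v)=\alpha\ave_i h(\m u,\m v;\m X_i)+(1-\alpha)\ave_j h(\m u,\m v;\m Y_j),
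\end{equation}
where $\ave$ denotes an arithmetic mean. There are two ways to read this formula.
\begin{itemize}
\item In the \emph{plug-in version}, the means run over all $i\le m$ and $j\le n$. This is the printed definition in \citet{source}.
\item In the \emph{leave-out version}, they skip the index of any training observation that serves as $\m u$ or $\m v$. Then $\E\hat\rho(\m U,\m V)=T_{IJ}$ for distinct observations $\m U\sim I$ and $\m V\sim J$. This is the identity used in the original proof.
\end{itemize}
The skipped terms are zero, so the two versions differ only in their denominators.

For $m,n\ge3$, the marginals of $\F$ and $\G$ are arbitrary. If $m=2$, the first leave-out mean is empty for the pair $\m X_1,\m X_2$. In that case only, we set it equal to $1/3$ and assume that $\F$ has continuous marginals, so that $a_{\F\F\F}=1/3$ by symmetry and the identity above still holds. The case $n=2$ is treated likewise. Continuity is also the assumption under which \citet{kim2020} derive the closed form of their distance.

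\subsection{The classifiers $\delta_1$, $\delta_2$ and $\delta_3$}

In either version, the classifiers depend on five statistics:
\begin{gather*}
\hat T_{\F\F}=\ave_{i\ne j}\hat\rho(\m X_i,\m X_j),\qquad
\hat T_{\G\G}=\ave_{i\ne j}\hat\rho(\m Y_i,\m Y_j),\qquad
\hat T_{\F\G}=\hat T_{\G\F}=\ave_{i,j}\hat\rho(\m X_i,\m Y_j),\\
\hat T_{\F}(\m Z)=\ave_i\hat\rho(\m X_i,\m Z),\qquad
\hat T_{\G}(\m Z)=\ave_j\hat\rho(\m Y_j,\m Z).
\end{gather*}
Set
\[
w=2\hat T_{\F\G}-\hat T_{\F\F}-\hat T_{\G\G},\quad
s=\hat T_{\F\F}-\hat T_{\G\G},\quad
S=\hat T_\F(\m Z)+\hat T_\G(\m Z)-\tfrac12(\hat T_{\F\F}+\hat T_{\G\G})-\hat T_{\F\G}.
\]
The discriminants of \citet{source} are
\[
\D_1=\hat T_\G(\m Z)-\hat T_\F(\m Z)+\tfrac12s,\qquad
\D_2=\tfrac12(w\D_1+sS),\qquad
\D_3=\tfrac12(w\sign\D_1+s\sign S),
\]
with $\sign0=0$. The classifier $\delta_i$ chooses class 1 if $\D_i>0$, and class 2 otherwise. Its misclassification probability is
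\[
\Delta_i=\alpha\,\mathbb P[\D_i\le0\mid\m Z\sim\F]+(1-\alpha)\,\mathbb P[\D_i>0\mid\m Z\sim\G].
\]

\section{Asymptotics under the HDLSS Regime}
\label{sec:asym}

We use one assumption of weak dependence and one of separation.

\begin{assumption}\label{a:dep}
For independent $\m U,\m V,\m Q$, each distributed as $\F$ or $\G$,
\[
\sum_{1\le k<l\le d}\operatorname{cov}\big(\rho_0(U_k,V_k;Q_k),\rho_0(U_l,V_l;Q_l)\big)=o(d^2).
\]
\end{assumption}

\begin{assumption}\label{a:sep}
$\liminf_{d\to\infty}\W>0$.
\end{assumption}

These are A4(i) and A5 of \citet{source}. Their theorem also assumes A4(ii), the analogue of Assumption~\ref{a:dep} with independent anchors in coordinates $k$ and $l$. For $\delta_3$, it further assumes A6, namely $\liminf_d|T_{\F\F}-T_{\G\G}|>0$. We need neither.

\subsection{Misclassification probabilities}

\begin{theorem}\label{thm:main}
For the leave-out version, in every dimension with $\W>0$,
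\[
\Delta_i\le\frac{144\,\sigma^2}{\W^2},\qquad i=1,2,3.
\]
Under Assumptions~\ref{a:dep} and~\ref{a:sep}, therefore, $\Delta_1,\Delta_2,\Delta_3\to0$ as $d\to\infty$.
\end{theorem}

Dropping A6 matters in practice. If $m=n$ and the classes differ by a shift of symmetric marginals, then $T_{\F\F}=T_{\G\G}$ by reflection, so A6 fails. This happens in the Cauchy location example of \citet{source}.

\medskip\noindent\textbf{Remark.} For independent coordinates, $\sigma^2\le1/(4d)$, so $\sqrt d\,\W\to\infty$ is enough. This allows the classes to differ in only $o(d)$ coordinates, a situation raised at the end of \citet{source}.

\subsection{Comparison with the plug-in version}

The same proof covers the printed classifiers when the separation exceeds their bias.

\begin{theorem}\label{thm:plug}
For the plug-in version, with arbitrary marginals and any $m,n\ge2$, in every dimension with $\W>4/N$,
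\[
\Delta_i\le\frac{144\,\sigma^2}{(\W-4/N)^2},\qquad i=1,2,3.
\]
In particular, $\Delta_1,\Delta_2,\Delta_3\to0$ if Assumption~\ref{a:dep} holds and $\liminf_d\W>4/N$.
\end{theorem}

Some threshold is necessary. Consider two examples, each with independent coordinates.
\begin{itemize}
\item[] \textbf{Example 1:} $X_{1k}$ is uniform on $[-1+1/N,\,1-1/N]$, and $Y_{1k}$ is uniform on $[-1,1]$.
\item[] \textbf{Example 2:} $X_{1k}$ is uniform on $[-1,1]$. So is $Y_{1k}$, unless $N$ divides $k$, in which case $Y_{1k}$ is uniform on $[-2,-1]\cup[1,2]$.
\end{itemize}

\begin{theorem}\label{thm:false}
Fix any $m,n\ge2$. Both examples satisfy A4, A5 and A6 of \citet{source}. For the plug-in version, as $d\to\infty$:
\begin{itemize}
\item[(a)] in Example 1, $\Delta_1\to1-\alpha$ and $\Delta_2,\Delta_3\to\alpha$;
\item[(b)] in Example 2, $\W\to1/(6N)$ and $\Delta_2,\Delta_3\to\alpha$.
\end{itemize}
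\end{theorem}

Part (a) disproves each of the three conclusions of the printed theorem. Part (b) shows that a threshold valid for all three classifiers, as in Theorem~\ref{thm:plug}, must be at least $1/(6N)$.

\medskip\noindent\textbf{Remark.} The bias is visible in the published numbers. For $m=n$ and continuous marginals, \eqref{eq:bias} and \eqref{eq:cont} below give $T_{\F\F}+2T_{\F\G}+T_{\G\G}=4/3$, while the plug-in estimate of this sum has mean $4/3-(8/3+\W)/N$. For $N=40$ and small $\W$, the latter is about $1.267$. The estimates tabulated for the first simulated example of \citet{source} give $1.2665$.

\section{Concluding Remarks}

Perfect classification by $\delta_1$, $\delta_2$ and $\delta_3$ follows from a single event, whose probability is controlled by the variance of one kernel value. Since the sample size is fixed, a bias of order $1/N$ does not disappear in the limit. It must either be removed, as in Theorem~\ref{thm:main}, or be dominated by the separation, as in Theorem~\ref{thm:plug}.

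A class with exactly two training observations and marginals with atoms is covered only by Theorem~\ref{thm:plug}. We make no claim about the secondary results of \citet{source} on the preliminary classifier $\delta_0$ and on the ordering of $\Delta_1,\Delta_2,\Delta_3$.

\begin{thebibliography}{}

\bibitem[Chan and Hall, 2009]{chan2009}
Chan, Y.-B. and Hall, P. (2009).
\newblock Scale adjustments for classifiers in high-dimensional, low sample size settings.
\newblock {\em Biometrika}, 96(2):469--478.

\bibitem[Dutta and Ghosh, 2016]{dutta2016}
Dutta, S. and Ghosh, A.~K. (2016).
\newblock On some transformations of high dimension, low sample size data for nearest neighbor classification.
\newblock {\em Machine Learning}, 102:57--83.

\bibitem[Hall et~al., 2005]{hall2005}
Hall, P., Marron, J.~S., and Neeman, A. (2005).
\newblock Geometric representation of high dimension, low sample size data.
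\newblock {\em Journal of the Royal Statistical Society, Series B}, 67(3):427--444.

\bibitem[Hoeffding, 1948]{hoeffding1948}
Hoeffding, W. (1948).
\newblock A class of statistics with asymptotically normal distribution.
\newblock {\em The Annals of Mathematical Statistics}, 19(3):293--325.

\bibitem[Kim et~al., 2020]{kim2020}
Kim, I., Balakrishnan, S., and Wasserman, L. (2020).
\newblock Robust multivariate nonparametric tests via projection averaging.
\newblock {\em The Annals of Statistics}, 48(6):3417--3441.

\bibitem[Ray~Choudhury et~al., 2023]{source}
Ray~Choudhury, J., Saha, A., Roy, S., and Dutta, S. (2023).
\newblock Robust classification of high-dimensional data using data-adaptive energy distance.
\newblock In {\em Machine Learning and Knowledge Discovery in Databases: Research Track (ECML PKDD)}, pages 86--101. Springer. arXiv:2306.13985.

\bibitem[Ray~Choudhury and Xie, 2026]{xie2026}
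Ray~Choudhury, J. and Xie, Y. (2026).
\newblock High-dimensional robust change-point detection via angular kernel statistics.
\newblock arXiv:2605.25855.

\bibitem[Roy et~al., 2022a]{roy2022a}
Roy, S., Ray~Choudhury, J., and Dutta, S. (2022a).
\newblock On some fast and robust classifiers for high dimension, low sample size data.
\newblock In {\em Proceedings of AISTATS}, PMLR 151, pages 9943--9968.

\bibitem[Roy et~al., 2022b]{roy2022b}
Roy, S., Sarkar, S., Dutta, S., and Ghosh, A.~K. (2022b).
\newblock On generalizations of some distance based classifiers for HDLSS data.
\newblock {\em Journal of Machine Learning Research}, 23(14):1--41.

\end{thebibliography}

\appendix
\section{\textsc{Mathematical Details and Proofs}}
\label{sec:proofs}

\subsection{The main theorem}
\label{sec:mainproof}

Fix the distribution $J$ of $\m Z$, and put
\[
e_I=\hat T_I(\m Z)-\hat T_{IJ},\qquad R=\sqrt{8\,(e_\F^2+e_\G^2)}.
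\]

\begin{lemma}\label{lem:disc}
In either version, if $R<w$, then $\delta_1$, $\delta_2$ and $\delta_3$ all classify $\m Z$ correctly.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:disc}}]
Let $\m p=(2\D_1,2S)$ and $\m c=(w,s)$. Let $\varepsilon=1$ if $J=\F$, and $\varepsilon=-1$ if $J=\G$. The definitions give
\begin{equation}\label{eq:id}
\m p-\varepsilon\m c=2\,(e_\G-e_\F,\ e_\G+e_\F),
\end{equation}
a vector of Euclidean length $R$. For fixed $\m c$, each discriminant is an odd function of $\m p$. It therefore suffices to show that all three are positive on the disc $|\m p-\m c|<w$.
\begin{enumerate}
\item The disc lies in the open right half-plane, so $\D_1>0$.
\item Since $|\m c|\ge w$, we have $4\D_2=\m c^\top\m p\ge|\m c|\,(|\m c|-|\m p-\m c|)>0$.
\item By the first item, $2\D_3=w+s\sign S$. This is positive if $|s|<w$. If $|s|\ge w$, the disc misses the horizontal axis, so $S$ has the sign of $s$ and $2\D_3=w+|s|>0$.\qedhere
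\end{enumerate}
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:main}}]
Write $\|\xi\|=(\E\xi^2)^{1/2}$. Each of the five statistics is a convex combination of values of $h$ at three distinct observations, and possibly of constants. By the triangle inequality for $\|\cdot\|$, its standard deviation is at most $\sigma$. Hence, in either version,
\begin{equation}\label{eq:sd}
\|e_I-\E e_I\|\le2\sigma,\qquad\|w-\E w\|\le4\sigma.
\end{equation}
In the leave-out version, $\E e_I=T_{IJ}-T_{IJ}=0$ and $\E w=\W$. Thus $\|R\|\le8\sigma$ and $\|w-\W\|\le4\sigma$. By Lemma~\ref{lem:disc} and Markov's inequality, the probability that any of the classifiers errs is at most
\[
\mathbb P[R\ge w]\le\mathbb P\big[R+|w-\W|\ge\W\big]\le\frac{(12\sigma)^2}{\W^2}.
\]
This holds for both choices of $J$, which proves the bound. Finally, $h$ is a mean of $d$ indicators, so Assumption~\ref{a:dep} gives $\sigma^2\le1/(4d)+o(1)\to0$. With Assumption~\ref{a:sep}, the bound tends to zero.
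\end{proof}

\subsection{The plug-in version}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:plug}}]
Every anchor in \eqref{eq:rho} now has weight $1/N$, and an anchor that is one of the two arguments contributes zero. Consequently,
\begin{equation}\label{eq:bias}
\E\hat T_{IK}=T_{IK}-\frac{a_{IKI}+a_{IKK}}N,\qquad
\E\hat T_I(\m Z)=T_{IJ}-\frac{a_{IJI}}N,\qquad
\E e_I=\frac{a_{IJJ}}N.
\end{equation}
Of three real numbers, at most one lies strictly between the other two. Exchanging two identically distributed observations therefore shows that $a_{IKI}$ and $a_{IKK}$ lie in $[0,1/2]$. Hence $|\E e_I|\le1/(2N)$ and $\E w\ge\W-2/N$.

Define $R_0$ like $R$, with $e_I-\E e_I$ in place of $e_I$. Then $R\le R_0+2/N$, so $R\ge w$ implies
\[
R_0+|w-\E w|\ge\W-4/N.
\]
By \eqref{eq:sd}, the left side has norm at most $12\sigma$. Lemma~\ref{lem:disc} and Markov's inequality give the bound, and $\sigma\to0$ under Assumption~\ref{a:dep} as before.
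\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:false}}]
Put $t=1/N\le1/4$, $\beta=\frac13-a_{\F\F\G}$ and $\gamma=\frac13-a_{\G\G\F}$. With continuous marginals, exactly one of three independent observations lies in the middle in each coordinate, almost surely. Therefore
\begin{equation}\label{eq:cont}
a_{\F\F\F}=a_{\G\G\G}=\frac13,\qquad
a_{\F\G\F}=\frac13+\frac\beta2,\qquad
a_{\F\G\G}=\frac13+\frac\gamma2.
\end{equation}
It follows that $\W=\beta+\gamma$ and $s_0:=T_{\F\F}-T_{\G\G}=\alpha\W-\beta$.

In Example 1,
\[
a_{\F\F\G}=\frac{\E|X_{11}-X_{21}|}2=\frac{1-t}3,\qquad
a_{\G\G\F}=\frac{1-\E X_{11}^2}2=\frac12-\frac{(1-t)^2}6,
\]
so $\beta=t/3$ and $\W=t^2/6$. In Example 2, the corresponding probabilities are $0$ and $1/2$ in the coordinates divisible by $N$, and both are $1/3$ elsewhere. Thus $\beta\to t/3$, $\gamma\to-t/6$ and $\W\to t/6$.

From now on, let $\beta,\gamma,\W,s_0$ denote the limits as $d\to\infty$. In both examples,
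\[
\beta=t/3,\qquad 0<\W\le t/6,\qquad -t/3<\gamma<0,\qquad -t/3<s_0<-t/6.
\]
This verifies A5 and A6. Independence of the coordinates gives both parts of A4.

Since $\sigma\to0$, each of the five statistics converges in probability to the limit of its mean. By \eqref{eq:id}, \eqref{eq:bias} and \eqref{eq:cont},
\[
(w,s)\xrightarrow{\ \mathbb P\ }\big((1-t)\W,\ s_0\big),\qquad
(2\D_1,2S)\xrightarrow{\ \mathbb P\ }
\begin{cases}
\big(\W-t\gamma,\ \frac43t+t\beta+s_0\big)&\text{if }\m Z\sim\F,\\[3pt]
\big(t\beta-\W,\ \frac43t+t\gamma-s_0\big)&\text{if }\m Z\sim\G.
\end{cases}
\]
In both cases, the limit of $2|\D_1|$ is at most $t/6+t^2/3\le t/4$, and the limit of $2S$ is at least $t-t^2/3>t/4$. Whatever the class of $\m Z$, with probability tending to one we thus have
\[
0<w<-s\qquad\text{and}\qquad|\D_1|<S.
\]
These inequalities force $\D_2<0$ and $\D_3<0$, so $\Delta_2,\Delta_3\to\alpha$ in both examples.

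In Example 1, both limits of $2\D_1$ are positive, because $\gamma<0$ and $t\beta-\W=t^2/6$. Hence $\delta_1$ chooses class 1 with probability tending to one, and $\Delta_1\to1-\alpha$.
\end{proof}

\end{document}
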